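# An Entropy Law for Contextual Budget Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

The familiar rates at which a restless bandit approaches its many-arm limit are $n^{-1/2}$, $n^{-1}$ and $e^{-cn}$. We show that a shared random context, combined with budgets optimized for each context, produces a continuum of other rates. We study Contextual Budget Bandit with two-state volunteer arms that are identical or belong to finitely many ranked types. For almost every such instance in which a scarce budget is split between contexts, the optimal reward per arm falls short of its limit by $n^{-(1+d)/2+o(1)}$, where $d=\min\{1,H/\chi\}$. Here $H$ is the entropy of the context and $\chi$ is the rate at which the population forgets its past. A priority policy attains this rate, and no policy or budget allocation improves it. We also show that budgets taken from the occupancy-measure LP are asymptotically suboptimal on almost all of these instances. When $H<\chi$, so are the budgets given by any finite linear program, semidefinite program or analytic formula.

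## 1 Introduction

A food rescue platform must decide how many volunteers to notify about each trip. Notifications get food delivered, but they also tire the volunteers. Tang, Raman, Fang and Shi [2025] model this as a Contextual Budget Bandit (CBB). Volunteers are restless arms, the region of the current trip is a random context seen by all arms, and the platform chooses a separate notification budget for each region.

Their analysis shows that the usual many-arm theory breaks down in this model. The policy COcc, which takes its budgets from the occupancy-measure LP, can lose a sixth of the optimal reward however many arms there are. The reason is that the fraction of active arms stays random in the limit. In one of their examples they could only compute its law numerically. This leaves open what the limit is, which budgets attain it, and how quickly a finite population approaches it.

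We answer these questions for an open set of volunteer instances with any number of contexts and types. The irregularity of the limiting law is the key. That law can be a fractal measure, and optimizing the budgets places them at typical points of the fractal.

Our contributions are as follows.

1. We express the limit as a concave program in the budgets. For almost every budget vector prescribed in advance, the finite-population loss is $O(1/n)$ (Theorem 1).
2. For optimized budgets, we determine the exact exponent of the loss on almost every instance that splits a scarce budget (Theorem 2). It is governed by the ratio of entropy to Lyapunov exponent, with a phase transition at $H=\chi$.
3. We show that LP budgets fail on almost all of these instances, and that for $H<\chi$ no closed form can replace them (Theorem 3).

## 2 Related Works

**Convergence rates.** Weber and Weiss [1990] proved asymptotic optimality of the Whittle index policy under a global attractor condition. Gast, Gaujal and Yan [2023] showed that convergence is exponential when the fluid fixed point avoids the kinks of the dynamics, and can be of order $n^{-1/2}$ when it does not. Hong et al. [2023] obtain $O(n^{-1/2})$ without the attractor condition. Hong et al. [2026] obtain $O(1/n)$ for nondegenerate weakly coupled MDPs. These works compare the finite system with a deterministic fluid limit. We make the same comparison when the limit is random.

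**Shared context.** Brown and Zhang [2022] prove asymptotic optimality of fluid policies for projects that share an exogenous signal. Chen and Hou [2024] give an index policy for Markov contexts. Gurushankar [2026] restores a deterministic limit by letting many contexts arrive in each step. The closest analogue of our result is in call-center staffing. There, Bassamboo, Randhawa and Zeevi [2010] show that a newsvendor capacity can be far more accurate than the square-root scale suggests when the uncertain arrival rate has a density. In CBB the corresponding law depends on the budgets and need not have a density. We know of no earlier bandit convergence rate that is determined by a fractal dimension.

**Fractal stationary laws.** Singular stationary laws are known in stochastic growth models [Mitra, Montrucchio and Privileggi, 2004]. We use the dimension formula of Jordan and Rapaport [2021], which builds on Hochman [2014] and Shmerkin [2019]. Passing from piecewise linear maps to the system of their affine branches follows Prokaj and Simon [2022]. Our Lemma 7 is a contact-set argument of Alexandrov–Bakelman–Pucci type. Similar envelopes of differences are used in pluripotential theory [Darvas, Di Nezza and Lu, 2023].

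## 3 Preliminary Background

A probability measure $\pi$ on $\mathbb R$ has *exact dimension* $d$ if $\log\pi([x-h,x+h])/\log h\to d$ as $h\to0$, for $\pi$-almost every $x$.

Let $\varphi_a(x)=\lambda_ax+t_a$, with $0<\lambda_a<1$, be a finite family of maps. For a word $w$ of length $\ell$, put $\varphi_w=\varphi_{w_1}\circ\dots\circ\varphi_{w_\ell}$. Call the family *exponentially separated* if there is $c>0$ such that $|\varphi_w(0)-\varphi_{w'}(0)|\ge c^\ell$ for all large $\ell$ and all distinct words $w,w'$ of length $\ell$.

**Fact 1** [Jordan and Rapaport, 2021, Theorem 1.1]. If the family is exponentially separated and $(a_t)$ is a stationary ergodic sequence of letters with entropy rate $H$, then the law of $\lim_\ell\varphi_{a_1\cdots a_\ell}(0)$ has exact dimension $\min\{1,H/\mathbb E[-\log\lambda_{a_1}]\}$.

For a function $F$ on $\mathbb R^m$, write
$$\Delta_vF(x)=F(x+v)+F(x-v)-2F(x).$$
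If $F$ is convex, its *Monge–Ampère measure* $\mu_F(E)$ is the volume of the set of subgradients of $F$ at points of $E$.

**Fact 2** [Figalli, 2017, Chapter 2]. For convex $F,F'$ on $\mathbb R^m$, $\mu_F$ is a Borel measure and $\mu_{F+F'}\ge\mu_F$.

We also use Alexandrov's theorem that a convex function has a second-order expansion almost everywhere, and Lebesgue's differentiation theorem for measures.

The positive constants $c,C$ may change from line to line. They may depend on the instance but never on $n$. The symbol $|\cdot|$ is the maximum norm on state vectors and the Euclidean norm otherwise.

## 4 Contextual Budget Bandit with Many Arms

### 4.1 The Volunteer Model

There are $K\ge2$ contexts. At each step, context $k$ is drawn independently with probability $f_k>0$ and is observed before acting. There are $M\ge1$ types and $n$ arms of each type. Each arm is active or inactive. In context $k$ the arms move independently, and a type-$i$ arm is active at the next step with probability
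$$
\begin{cases}
q_{ik}&\text{if it is inactive, whether pulled or not},\\
q_{ik}+\alpha_{ik}&\text{if it is active and pulled},\\
q_{ik}+\alpha_{ik}+\gamma_{ik}&\text{if it is active and idle}.
\end{cases}
$$
Thus $q$ measures recovery, $\alpha$ persistence and $\gamma$ fatigue. Pulling an active arm earns $r_{ik}$, and nothing else earns a reward.

The planner chooses integers $B_k\ge0$ with $\sum_kf_kB_k\le nB$, where $B>0$. It may then use any nonanticipating policy that pulls at most $B_k$ arms in context $k$. By *reward* we mean long-run average reward divided by $n$. The optimal reward is $V_n^*$.

A bar denotes the $f$-average over contexts. Define
$$L_i=\frac{\bar r_i}{1-\bar\alpha_i},\qquad I_{ik}=r_{ik}-L_i\gamma_{ik}.$$
The index $I_{ik}$ is the reward of a pull net of its fatigue cost when the budget is unlimited. We assume the following for every $k$.

- **(A1)** For every $i$, the numbers $q_{ik},\alpha_{ik},\gamma_{ik}$ are positive and sum to less than $1$.
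- **(A2)** $I_{1k}>\dots>I_{Mk}>0$.
- **(A3)** If $M\ge2$, then $\alpha_{ik}$ and $\gamma_{ik}$ strictly decrease in $i$, and $\alpha_{1k}>\alpha_{2k}+\gamma_{2k}$.

For identical arms, (A3) is void and (A2) says that only the budget keeps the platform from notifying an active volunteer. This holds, for example, when reward is proportional to fatigue. For several types, the assumptions describe a persistent core followed by more casual volunteers.

Since $\bar I_i=L_i(1-\bar\alpha_i-\bar\gamma_i)$, the map $r\mapsto I$ is a linear bijection. So the assumptions define a nonempty open set of parameters $(q,\alpha,\gamma,r,B)$. "Almost every" refers to Lebesgue measure on this set, with $f$ fixed. The same identity shows that $L_i$, and hence $r_{ik}$, is positive and decreasing in $i$.

The *priority policy* pulls as many active arms as the budget allows, in the order of their types.

### 4.2 The Many-Arm Limit

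Write the budgets as $B_k=n\beta_k$. For fixed budgets the system is a finite MDP with positive transition probabilities. A stationary policy is therefore optimal, and we run such policies in steady state for $t\in\mathbb Z$. The context at time $t$ is $k_t$.

Let $x_i$ be the fraction of type-$i$ arms that are active, and $u_i$ the fraction that are active and pulled. Put
$$\hat Z_j=\sum_{i\le j}x_i,\qquad \hat Y_j=\sum_{i\le j}(x_i-u_i).$$
Every policy satisfies $\hat Y\ge(\hat Z-\beta_k\mathbf 1)^+$, with equality for the priority policy. The next value of $x_i$ has mean $q_{ik}+\alpha_{ik}x_i+\gamma_{ik}(x_i-u_i)$. Summation by parts gives
$$\hat Z_{t+1}=Q_{k_t}+A_{k_t}\hat Z_t+\Gamma_{k_t}\hat Y_t+\zeta_t.\tag{1}$$
Here $(Q_k)_j=\sum_{i\le j}q_{ik}$. The matrix $A_k$ is lower triangular, with $(A_k)_{jj}=\alpha_{jk}$ and $(A_k)_{ji}=\alpha_{ik}-\alpha_{i+1,k}$ for $i<j$. The matrix $\Gamma_k$ is built from $\gamma$ in the same way. Both are nonnegative, and the row sums of $A_k+\Gamma_k$ are at most
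$$\rho=\max_k(\alpha_{1k}+\gamma_{1k})<1.$$
Given the past and the entire context sequence, the $j$th coordinate of $n\zeta_t$ is a centered sum of $jn$ independent Bernoulli variables. Their parameters are bounded away from $0$ and $1$.

The current context is independent of the current state. So in steady state, $(1-\bar\alpha_i)\mathbb Ex_i=\bar q_i+\mathbb E[\gamma_{ik}(x_i-u_i)]$. Substituting this into $\sum_i\mathbb E[r_{ik}u_i]$ shows that the reward is
$$\hat V=V_0-\mathbb E[g_{k_0}\cdot\hat Y_0],\tag{2}$$
where $V_0=\sum_iL_i\bar q_i$, and $g_k$ has coordinates $g_{jk}=I_{jk}-I_{j+1,k}>0$ with $I_{M+1,k}=0$.

Now remove the noise. For any $\beta\in\mathbb R^K$, the map
$$\Phi_k(z)=Q_k+A_kz+\Gamma_k(z-\beta_k\mathbf 1)^+$$
is a monotone $\rho$-contraction. A *history* $\omega\in[K]^{\mathbb N}$ lists the past contexts, most recent first, and has law $f^{\otimes\mathbb N}$. Define
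$$Z(\beta,\omega)=\lim_{\ell\to\infty}\Phi_{\omega_1}\circ\dots\circ\Phi_{\omega_\ell}(0).$$
This function is jointly continuous. By induction on $\ell$, each coordinate $Z_j$ is convex, nonincreasing and uniformly Lipschitz in $\beta$. For $\beta\ge0$, the coordinates are cumulative sums of active fractions, so $Z_1\le1$ and $\min_kq_{1k}\le Z_1\le\dots\le Z_M\le M$. Put
$$y_{jk}(\beta)=\mathbb E(Z_j-\beta_k)^+,\qquad J=\sum_{j,k}f_kg_{jk}y_{jk},\qquad V=V_0-J.$$
Then $V$ is concave. The limit program is
$$V^*=\max\{V(\beta):\beta\ge0,\ f\cdot\beta\le B\}.\tag{3}$$

The finite-population loss comes from near-ties between supply and budget. Define
$$\mathcal B_\beta(h)=\{\omega:|Z_j(\beta,\omega)-\beta_k|\le h\text{ for some }j,k\},\qquad W_\beta(h)=\Pr[\mathcal B_\beta(h)].$$
We identify $\mathbb R^S$ with the vectors that vanish outside $S\subseteq[K]$, and write $\sigma=n^{-1/2}$.

**Theorem 1.**

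(a) No policy with budgets $n\beta$ earns more than $V(\beta)$, and $0\le V^*-V_n^*=O(n^{-1/2})$.

(b) If $\beta\ge0$ and $W_\beta(h)=O(h^{d'})$ with $0\le d'\le1$, then the priority policy with budgets $\lfloor n\beta\rfloor$ earns at least $V(\beta)-O(n^{-(1+d')/2})$.

(c) For each nonempty $S$ and almost every $\beta\in(0,\infty)^S$, part (b) applies with $d'=1$.

The proof rests on an identity that holds for every stationary policy.

**Lemma 1.** Fix $\beta\ge0$ and run any stationary policy with budgets $n\beta'$. Let $\omega^t=(k_{t-1},k_{t-2},\dots)$. Let $P_t$ be the diagonal matrix with entries $\mathbb 1\{Z_j(\beta,\omega^t)>\beta_{k_t}\}$, and put
$$\kappa_t=\hat Y_t-P_t(\hat Z_t-\beta'_{k_t}\mathbf 1)\ge0.$$
There is a subgradient $p$ of $J$ at $\beta$, independent of $n$, $\beta'$ and the policy, such that
$$c\,\mathbb E|\kappa_0|\ \le\ V(\beta)-\hat V-p\cdot(\beta'-\beta)\ \le\ C\,\mathbb E|\kappa_0|.$$

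*Proof.* Put $v=\beta'-\beta$ and $e_t=\hat Z_t-Z(\beta,\omega^t)$. With $k=k_t$, the definitions and (1) give
$$\hat Y_t-(Z(\beta,\omega^t)-\beta_k\mathbf 1)^+=P_t(e_t-v_k\mathbf 1)+\kappa_t,$$
$$e_{t+1}=(A_k+\Gamma_kP_t)e_t-v_k\Gamma_kP_t\mathbf 1+\Gamma_k\kappa_t+\zeta_t.$$
Iterate the second equation and substitute into the first and into (2). The matrices $A_k+\Gamma_kP_t$ are nonnegative, have norm at most $\rho$, and depend only on the contexts. Hence the noise terms have mean zero.

The terms containing $v$ define a linear form $p\cdot v$. The remaining terms are $\mathbb E[g_{k_0}\cdot\kappa_0]$ and nonnegative terms of total size at most $C\sum_{t\ge1}\rho^{t-1}\mathbb E|\kappa_{-t}|$. Stationarity gives both bounds.

The same computation applies to the noiseless system $Z(\beta',\cdot)$ for any $\beta'\in\mathbb R^K$. It gives $J(\beta')-J(\beta)\ge p\cdot v$, so $p$ is a subgradient. ∎

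*Proof of Theorem 1.* For (b), take $\beta'=\lfloor n\beta\rfloor/n$ and $X=|e_0|+1/n$. Contraction gives $X\le C/n+\sum_{t\ge1}\rho^{t-1}|\zeta_{-t}|$. Therefore $\mathbb E[X^4\mid\text{contexts}]\le C\sigma^4$.

Under the priority policy, the $j$th coordinate of $\kappa_0$ vanishes unless $\hat Z_j-\beta'_{k_0}$ and $Z_j-\beta_{k_0}$ lie weakly on opposite sides of zero. In that case both have size at most $X$. Thus $|\kappa_0|\le X\,\mathbb 1\{\omega^0\in\mathcal B_\beta(X)\}$. Splitting $X/\sigma$ dyadically gives
$$\mathbb E|\kappa_0|\le C\sigma\sum_{l\ge0}2^{-3l}W_\beta(2^l\sigma)=O(\sigma^{1+d'}).$$
The linear term in Lemma 1 is $O(1/n)$, which proves (b).

For (a), use Lemma 1 with $\beta'=\beta$, and part (b) with $d'=0$.

For (c), take $k\in S$ and fix the other coordinates of $\beta$. The function $\beta_k\mapsto Z_j-\beta_k$ decreases at rate at least one. So $|Z_j-\beta_k|\le h$ forces $\beta_k$ to lie within $h$ of the random zero of this function. By Lebesgue differentiation, this has probability $O(h)$ for almost every $\beta_k$. For $k\notin S$, the quantity $Z_j-\beta_k$ is bounded away from zero. ∎

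### 4.3 The Rate under the Optimal Budget Allocation

**Definition 1.** An instance is *split* if $V^*<V_0$ and some maximizer of (3) has at least two positive coordinates.

These are the instances in which the budget is scarce and is shared between contexts. They occur for all dynamics and rewards. To see this, let
$$B_0=\min\{f\cdot\beta:\beta\ge0,\ J(\beta)=0\}>0.$$
As $B\uparrow B_0$, the optimal value of $J$ is positive and tends to zero. Leaving context $k$ unfunded gives $J\ge f_kg_{1k}\min_lq_{1l}$. So every $B$ in some interval below $B_0$ gives a split instance.

Define the context entropy and the Lyapunov exponent by
$$H=-\sum_kf_k\log f_k,\qquad \chi(\beta)=-\sum_kf_k\,\mathbb E\log\bigl(\alpha_{1k}+\gamma_{1k}\mathbb 1\{Z_1>\beta_k\}\bigr).$$

**Theorem 2 (Entropy law).** For almost every $(q,\alpha,\gamma)$, the following holds for almost every $(r,B)$.

If the instance is split, then (3) has a unique maximizer $\beta^*$, and
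$$V^*-V_n^*=n^{-(1+d)/2+o(1)},\qquad d=\min\Bigl\{1,\frac{H}{\chi(\beta^*)}\Bigr\}.$$
The number $d$ is the exact dimension of the law of $Z_1(\beta^*,\cdot)$. The priority policy with budgets $\lfloor n\beta^*\rfloor$ attains this rate.

If the instance is not split, then $V^*-V_n^*=O(1/n)$.

The proof is in Appendix A.

Summed over all arms, the loss per step is $n^{(1-d)/2+o(1)}$. It is polynomial when $H<\chi$ and subpolynomial when $H\ge\chi$. If all $\alpha_{1k}$ are near $a$ and all $\gamma_{1k}$ are small, then $\chi$ is near $\log(1/a)$. So every subinterval of $(1/2,1)$ contains the exponents of a positive-measure set of instances. With two equally likely contexts and $a=1/3$, the rate is close to $n^{-0.815}$.

The intuition is that an optimized budget behaves like a newsvendor quantile. It lands at a typical point of the law of supply, which a prescribed budget need not do. A window of width $\sigma$ around such a point has probability about $\sigma^d$, and each visit costs about $\sigma$. The difficulty is that the law itself moves with all the budgets. The optimal budgets may also lie in a Lebesgue-null set, so a dimension formula for almost every $\beta$ is not enough.

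## 5 Suboptimality of LP and Closed-Form Budgets

Fix dynamics for which Theorem 2 holds. A *budget rule* is a Borel map from $(r,B)$ to a feasible point $\hat\beta$ of (3). It *fails* if $V(\hat\beta)<V^*$. By Theorem 1, every policy with budgets $n\hat\beta+o(n)$ then loses a constant fraction of the optimal reward as $n\to\infty$.

**Theorem 3.** For almost every $(q,\alpha,\gamma)$:

(a) A rule that takes only countably many values for each fixed $B$ fails on almost every split instance.

(b) A rule that is real analytic on an open set of full measure fails on almost every split instance with $H<\chi(\beta^*)$.

The proof is in Appendix B.

Part (a) covers any rule that reads the budgets from a vertex of a polytope that does not depend on the rewards. COcc with a basic optimal solution is such a rule. Part (b) covers all semialgebraic rules. By the Tarski–Seidenberg theorem, these include the solution of any finite linear or semidefinite program with semialgebraic data and tie-breaking. The theorem concerns exact optimality, and (3) can still be approximated by convex optimization.

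**Remark (scope).** We do not treat arms with $\alpha_{ik}\le0$ or $I_{ik}\le0$, or types without a common ranking. In particular, the two appendix examples of Tang et al. lie outside our assumptions. Theorem 2 measures the distance from the limit. It gives only an upper bound on the distance between the priority policy and $V_n^*$.

## Appendix A. Proof of Theorem 2

**Outline.** We first bound the mass that statistically typical histories put in any short interval. Next we show that, at Monge–Ampère-almost every budget, these histories account for the curvature of $V$ and the dimension formula holds. We then transfer both statements to the optimal budget of almost every instance. Finally, Lemma 1 converts them into matching bounds.

Write $\theta$ for the shift on histories, and $[w]$ for the set of histories that begin with the word $w$. Let
$$\phi_k(x)=q_{1k}+\alpha_{1k}x+\gamma_{1k}(x-\beta_k)^+$$
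be the first coordinate of $\Phi_k$. Call $\beta$ *nondegenerate* if the maps $\phi_k$ have no common fixed point. This is an open condition.

### A.1 The Law of the Limit State

Put $\tau=\max_k(\alpha_{2k}+\gamma_{2k})/\alpha_{1k}<1$, or $\tau=0$ if $M=1$.

**Lemma 2.** Let $\beta$ range over a bounded set. For every word $w$ of length $\ell\ge1$ and all $\omega,\omega'$,
$$Z_j(w\omega)-Z_j(w\omega')=\Lambda\bigl[a_j\,(Z_1(\omega)-Z_1(\omega'))+O(\tau^\ell)\bigr],\qquad c\le a_j\le C.$$
Here $\Lambda=\prod_{t\le\ell}\lambda_t$, and $\lambda_t$ is the secant slope of $\phi_{w_t}$ between the two trajectories, or its left derivative if they coincide. For $j=1$, we have $a_1=1$ and there is no error term.

*Proof.* We have $\Phi_k(z)-\Phi_k(z')=(A_k+\Gamma_kP)(z-z')$ for a diagonal matrix $P$ with entries in $[0,1]$. At step $t$ this matrix has the block form
$$\begin{pmatrix}\lambda_t&0\\ \mathbf c_t&N_t\end{pmatrix}.$$
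By (A3), the entries of $\mathbf c_t$ lie in $[c,1]$, and $N_t$ is nonnegative with norm at most $\tau\lambda_t$. The lower right block of the product therefore has norm at most $\tau^\ell\Lambda$. The lower left block is
$$\sum_tN_1\cdots N_{t-1}\mathbf c_t\,\lambda_{t+1}\cdots\lambda_\ell.$$
Its entries are at least $c\Lambda$ by the first term, and at most $C\Lambda\sum_t\tau^{t-1}$. ∎

**Lemma 3.** On each compact set of nondegenerate $\beta$, there is $\eta\in(0,1]$ such that $\Pr[|Z_j-z|\le h]\le Ch^\eta$ for all $j,z,h$.

*Proof.* There are $\delta>0$ and $b$, uniform on the compact set, and for each $\beta$ two words $u,u'$ of length $b$, such that the values of $Z_1$ on $[u]$ and $[u']$ differ by at least $\delta$. Indeed, take long repetitions of two contexts with different fixed points.

By Lemma 2, for $|w|\ge\ell_1$ the values of $Z_j$ on $[wu]$ and $[wu']$ differ by at least $c(\min_k\alpha_{1k})^{|w|}$. Let $E=\{|Z_j-z|\le h\}$ with $h$ small. Then $E$ misses $[wu]$ or $[wu']$ whenever $\ell_1\le|w|\le c\log(1/h)$.

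In this range, increasing the word length by $b$ multiplies the total probability of the cylinders meeting $E$ by at most $1-(\min_kf_k)^b$. Iterating proves the bound. ∎

Call a history *normal* if every finite word occurs in it with limiting frequency equal to its probability. A *uniform set* is a compact set of normal histories on which each of these limits is uniform. By Egorov's theorem, uniform sets can have probability arbitrarily close to one. Shifts and finite unions of uniform sets are uniform. These notions do not depend on $\beta$.

**Lemma 4.** Let $\beta$ be nondegenerate, $\chi=\chi(\beta)$, $T$ uniform and $\varepsilon>0$. For every sufficiently long prefix $w$ of a history in $T$, the factor in Lemma 2 satisfies
$$e^{-|w|(\chi+\varepsilon)}\le\Lambda\le e^{-|w|(\chi-\varepsilon)}.$$
This holds uniformly over both tails and over all budgets $\beta'$ in a neighborhood of $\beta$.

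*Proof.* Let $w$ be the length-$\ell$ prefix of $\omega\in T$. Just before the map with index $w_t$ is applied, the first coordinates of both trajectories are within $C\rho^{\ell-t}+C|\beta'-\beta|$ of $Z_1(\beta,\theta^t\omega)$. Fix $\delta>0$ and take $\beta'$ close to $\beta$. Then
$$\lambda_t=\alpha_{1\omega_t}+\gamma_{1\omega_t}\mathbb 1\{Z_1(\beta,\theta^t\omega)>\beta_{\omega_t}\},$$
except for boundedly many $t$ and those with $\theta^t\omega\in\mathcal B_\beta(\delta)$.

The empirical measures of the shifts of $\omega$ converge weakly to $f^{\otimes\mathbb N}$, uniformly on $T$. Since $\mathcal B_\beta(\delta)$ is closed, the exceptions have upper frequency at most $W_\beta(\delta)$. This is small by Lemma 3. The same lemma shows that the right side above is an almost everywhere continuous function of $\theta^{t-1}\omega$. So the average of its logarithm tends to $-\chi$, uniformly on $T$. ∎

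The next lemma holds at *every* location $z$. This matters because we will take $z=\beta_k$.

**Lemma 5.** Let $\beta\ge0$ be nondegenerate, and suppose the law $\pi$ of $Z_1$ has exact dimension $d>0$. For every uniform $T$ and $0<d'<d$,
$$\Pr[T\cap\{|Z_j-z|\le h\}]\le Ch^{d'}\quad\text{for all }j,z,h.$$

*Proof.* Fix a small $\varepsilon>0$. Choose a uniform set $T_0$ of probability greater than $1-\varepsilon$ such that $\pi([Z_1(\omega)-h,Z_1(\omega)+h])\le h^{d-\varepsilon}$ for all $\omega\in T_0$ and all $h\le h_0$. For large $b$, call the length-$b$ prefixes of $T_0$ *good blocks*. Put
$$\delta=e^{-b(\chi-\varepsilon)},\qquad p=(3\delta)^{d-\varepsilon}.$$
By Lemma 4, $Z_1$ varies by at most $\delta$ on the cylinder of a good block.

Suppose $Z_1$ varies by at most $\delta$ on a set $X$. On all good cylinders meeting $X$, it is then within $3\delta$ of a single value $Z_1(\omega)$ with $\omega\in T_0$. So these cylinders have total probability at most $p$.

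Take $N$ large, $h=e^{-Nb(\chi+2\varepsilon)}$ and $E=T\cap\{|Z_j-z|\le h\}$. Let $\ell_1$ be a large constant and $\ell_1\le|w|\le Nb$. By Lemmas 2 and 4, the variation of $Z_1$ on $\{\omega:w\omega\in E\}$ is at most
$$C\bigl(e^{-Nb\varepsilon}+\tau^{|w|}\bigr)\le\delta.$$
So, given the prefix $w$, the next block is good and compatible with $E$ with probability at most $p$.

For every history in $T$, at least $(1-2\varepsilon)Nb$ positions $\ell<Nb$ are followed by a good block. Hence at least $(1-3\varepsilon)N$ such positions exceed $\ell_1$ and lie in one residue class modulo $b$. Their blocks are disjoint. There are at most $b2^N$ choices of these positions, so
$$\Pr[E]\le b\,2^Np^{(1-3\varepsilon)N}.$$
For small $\varepsilon$ and large $b$, this is at most $Ch^{d'}$. Intermediate values of $h$ follow by monotonicity. ∎

### A.2 Curvature Comes from Normal Histories

Put $G(\beta)=\mathbb E\sum_jZ_j$. Stationarity gives
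$$\mathbb EZ=(\mathrm{Id}-\bar A)^{-1}\Bigl(\bar Q+\sum_kf_k\Gamma_ky_{\cdot k}\Bigr).$$
So $G$ is a constant plus a combination of all the $y_{jk}$ with positive coefficients. In particular, $CG-J$ and $CG-y_{jk}$ are convex for large $C$. Unlike $J$, the function $G$ does not depend on the rewards.

**Lemma 6.** There is an integer $t_0$ with the following property. For any compact set of histories $T_1$, put $G_1=\mathbb E[\mathbb 1_{T_1}\sum_jZ_j]$ and $T=\bigcup_{t=1}^{t_0}\theta^tT_1$. Then for all $\beta,v$,
$$\Delta_vG_1(\beta)\le\tfrac14\Delta_vG(\beta)+C|v|\Pr[T\cap\mathcal B_\beta(C|v|)].$$

*Proof.* Always $0\le\Delta_vZ_j\le C|v|$. If $\theta\omega\notin\mathcal B_\beta(C|v|)$, then $\Phi_{\omega_1}$ uses the same affine branch at $\beta$ and at $\beta\pm v$. In that case $|\Delta_vZ(\omega)|\le\rho|\Delta_vZ(\theta\omega)|$. Therefore
$$|\Delta_vZ(\omega)|\le\rho^{t_0}|\Delta_vZ(\theta^{t_0}\omega)|+C|v|\sum_{t=1}^{t_0}\mathbb 1\{\theta^t\omega\in\mathcal B_\beta(C|v|)\}.$$
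Choose $t_0$ with $M\rho^{t_0}\le1/4$. Integrate over $T_1$, using shift invariance and $\mathbb E|\Delta_vZ|\le\Delta_vG$. ∎

Taking $T_1$ to be the whole space gives
$$\Delta_vG(\beta)\le C|v|\,W_\beta(C|v|).\tag{4}$$
If $W_\beta(0)=0$, then $\Delta_vy_{jk}(\beta)=o(|v|)$, so each convex function $y_{jk}$ is differentiable at $\beta$. By Lemma 3, these functions are $C^1$ on the nondegenerate set.

**Lemma 7 (Density lemma).** Let $F$ be convex and Lipschitz on $\mathbb R^m$. Suppose $F=F_1+F_2$, where both parts are convex and $F_2$ is $\varepsilon$-Lipschitz. Then, outside a set whose $\mu_F$-measure tends to zero with $\varepsilon$,
$$\Delta_vF_2(x)\le\Delta_vF_1(x)\quad\text{for all }v.$$

*Proof.* The closure $\mathcal P$ of the set of subgradients of $F$ is compact and convex, and $\mu_F(\mathbb R^m)=\operatorname{vol}\mathcal P$. We may assume this volume is positive. Let $\mathcal P_\varepsilon$ consist of the points at distance more than $3\varepsilon$ from the complement of $\mathcal P$. It is nonempty for small $\varepsilon$.

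For $p\in\mathcal P_\varepsilon$ we have $F(x)-p\cdot x\ge3\varepsilon|x|-C_p$. So $F-2F_2-p\cdot x$ attains its minimum. Let $U$ be the convex envelope of $F-2F_2$, and let $X$ be the closed set where the two functions agree. Every $p\in\mathcal P_\varepsilon$ is then a subgradient of $U$ at a point of $X$.

Now $U+2F_2\le F$, with equality on $X$. At points of $X$, every subgradient of $U+2F_2$ is therefore a subgradient of $F$. By Fact 2,
$$\mu_F(X)\ge\mu_{U+2F_2}(X)\ge\mu_U(X)\ge\operatorname{vol}\mathcal P_\varepsilon.$$
The last quantity tends to $\operatorname{vol}\mathcal P$ as $\varepsilon\to0$. Finally, at $x\in X$ we have $\Delta_v(F_1-F_2)\ge\Delta_vU\ge0$. ∎

Fix $S\subseteq[K]$ with $m=|S|\ge2$. On $\mathbb R^S$ define
$$F(\beta)=G(\beta)+\psi(f\cdot\beta),\qquad\psi(t)=\sqrt{1+t^2}.$$
Take uniform sets $T_1$ with probability tending to one, and apply Lemma 7 with $F_2=G-G_1$. Since $\psi''\le1$, at $\mu_F$-almost every $\beta$ one of these sets satisfies $\Delta_vG\le2\Delta_vG_1+(f\cdot v)^2$ for all $v$.

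Combining this with Lemma 6, for $\mu_F$-almost every $\beta$ there is a uniform set $T$ such that
$$\Delta_vG(\beta)\le C|v|\Pr[T\cap\mathcal B_\beta(C|v|)]+2(f\cdot v)^2\quad\text{for all }v\in\mathbb R^S.\tag{5}$$

### A.3 The Dimension Formula

For $\beta\in\mathbb R^S$, the *branch system* consists of the maps
$$x\mapsto\alpha_{1k}x+q_{1k}\quad(k\in S),\qquad x\mapsto(\alpha_{1k}+\gamma_{1k})x+q_{1k}-\gamma_{1k}\beta_k\quad(k\in[K]).$$

**Lemma 8.** For almost every $(q,\alpha,\gamma)$, and then for $\mu_F$-almost every nondegenerate $\beta\in(0,\infty)^S$, the law of $Z_1$ has exact dimension $\min\{1,H/\chi(\beta)\}$.

*Proof.* **Step 1: one separated system.** Assume the $q_{1k}$ are distinct, and put $\beta^0_k=1/\gamma_{1k}$ for $k\in S$. The translations of the branch system at $\beta^0$ are distinct and do not depend on $(\alpha,\gamma)$. Multiply $(\alpha,\gamma)$ by $t\in(0,1]$, adjusting $\beta^0$ accordingly.

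For words $w,w'$ of equal length with different first letters, $\Pi(t)=\varphi_w(0)-\varphi_{w'}(0)$ is a polynomial. Uniformly in the words, $|\Pi(0)|\ge c$ and $|\Pi|\le C$ on the complex disc $|t|\le\rho^{-1/2}$. By Jensen's formula, $\Pi$ has at most $N_0$ zeros in $|t|\le\rho^{-1/4}$, for a constant $N_0\ge1$. After these zeros are divided out, Harnack's inequality bounds the modulus of the quotient below on $|t|\le1$. Hence $\{t\in[0,1]:|\Pi(t)|\le\delta\}$ has length at most $C\delta^{1/N_0}$.

There are at most $(2K)^{2\ell}$ pairs of words of length $\ell$. Apply Borel–Cantelli with $\delta=\delta_0^\ell$ and $\delta_0$ small, and discard the zeros of all these polynomials. For almost every $t$, all the differences are then at least $c^\ell$, for every $\ell$. A common prefix multiplies a difference by at least $(t\min_k\alpha_{1k})^\ell$.

By Fubini's theorem along rays, for almost every $(q,\alpha,\gamma)$ the system at $\beta^0$ is exponentially separated, say with constant $c_0$.

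**Step 2: thin slabs have small measure.** Fix a compact set $\mathcal K\subset(0,\infty)^S$ of nondegenerate budgets. By (4) and Lemma 3, $\Delta_vF\le C|v|^{1+\eta}$ on $\mathcal K$ for $|v|\le1$.

Suppose $\beta,\beta'\in\mathcal K$ lie in a slab of width $\delta\le1/2$ with unit normal $e$, and $\nabla F(\beta)-\nabla F(\beta')=ae$ with $a>0$. The supporting-plane inequalities at $\beta$ and $\beta'$ give
$$F(\beta'+2\delta e)\ge F(\beta')+2\delta\,\nabla F(\beta')\cdot e+a\delta.$$
So $a\delta\le\Delta_{2\delta e}F(\beta')$, and $a\le C\delta^\eta$. The gradient image of the part of $\mathcal K$ in the slab is bounded, and it meets each line parallel to $e$ in length at most $C\delta^\eta$. Thus this part has $\mu_F$-measure at most $C\delta^\eta$.

**Step 3: separation almost everywhere.** For distinct words of large length $\ell$, the function $\beta\mapsto\varphi_w(0)-\varphi_{w'}(0)$ is affine and has size at least $c_0^\ell$ at $\beta^0$. Take $c_1<c_0/2$. If the function has size at most $c_1^\ell$ somewhere in $\mathcal K$, its gradient has norm at least $c_0^\ell/C$. All such points then lie in a slab of width $C(c_1/c_0)^\ell$.

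For small $c_1$, the series $\sum_\ell(2K)^{2\ell}(c_1/c_0)^{\eta\ell}$ converges. By Borel–Cantelli, the branch system is exponentially separated at $\mu_F$-almost every $\beta\in\mathcal K$. Countably many such compact sets cover the nondegenerate part of $(0,\infty)^S$.

**Step 4: dimension.** Let $a_t$ be the branch of $\phi_{\omega_t}$ used at $Z_1(\theta^t\omega)$, taking the first branch at a tie. For $k\notin S$ only the second branch is used, because $Z_1>0$. The sequence $(a_t)$ is a shift-equivariant function of $\omega$ and determines $\omega$. So it is stationary and ergodic with entropy rate $H$. It codes the point $Z_1(\omega)$, and $\mathbb E[-\log\lambda_{a_1}]=\chi(\beta)$. Fact 1 completes the proof. ∎

### A.4 The Optimal Budget Is Typical

From now on, fix dynamics that satisfy Lemma 8 for every $S$, and for which the numbers $\xi_k=q_{1k}/(1-\alpha_{1k})$ are distinct.

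Fix rewards $r$, and rescale them to $s_kr_{ik}$, with $s$ in the open cone where (A2) holds. By Fubini's theorem it suffices to prove Theorem 2 for almost every $(s,B)$. The sets involved are Borel, since they are defined through maxima and limits of continuous functions.

The computation behind (2) gives $V=\sum_ks_kR_k$, where
$$R_k(\beta)=f_k\sum_j(r_{jk}-r_{j+1,k})\,\mathbb E\min(Z_j,\beta_k),\qquad r_{M+1,k}=0.$$
Each $R_k$ is an affine combination of the functions $y_{jl}$.

**Lemma 9.** For almost every split $(s,B)$, the maximizer $\beta^*$ of (3) is unique and nondegenerate, $f\cdot\beta^*=B$, and
$$V^*-V(\beta)\ge c|\beta-\beta^*|^2\quad\text{for all feasible }\beta.\tag{6}$$
If $S$ is the support of $\beta^*$, then $D=(\partial_kR_l)_{k,l\in S}$ is invertible at $\beta^*$, and $Ds_S=\lambda f_S$ for some $\lambda>0$.

*Proof.* We first describe the degenerate budgets $\beta\ge0$. Label the contexts so that $\xi_1$ is largest. The fixed point of $\phi_k$ is
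$$\max\Bigl\{\xi_k,\ \frac{q_{1k}-\gamma_{1k}\beta_k}{1-\alpha_{1k}-\gamma_{1k}}\Bigr\}.$$
A common fixed point $x$ is a nonincreasing function of $\beta_1$, and $x\ge\xi_1$. For $k\ge2$ we have $x>\xi_k$. This forces $x>\beta_k$ and makes $\beta_k$ a nondecreasing function of $\beta_1$.

So the degenerate budgets lie on a monotone curve parametrized by $\beta_1$. It meets each hyperplane $f\cdot\beta=B$ at most once. On this curve $Z_j\ge x>\beta_k$ for $k\ge2$, while $Z_j-\beta_1$ strictly decreases for each history. Hence $W_\beta(0)>0$ at only countably many of its points. Discard the corresponding values of $B$. Then $R=(R_k)$ is differentiable at every $\beta\ge0$ with $f\cdot\beta=B$.

Let $\beta^*$ be a maximizer with support $S$, where $|S|\ge2$. Since $J(\beta^*)>0=\min_{\beta\ge0}J$, the budget constraint binds and has a multiplier $\lambda>0$. For $l\notin S$ we have $R_l=f_lr_{1l}\beta_l$ near $\beta^*$. The optimality conditions therefore give $Ds_S=\lambda f_S$.

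The off-diagonal entries of $D$ are nonpositive, because $Z$ is nonincreasing in $\beta$. Thus $D\operatorname{diag}(s_S)$ is strictly diagonally dominant, and $D$ is invertible. The full Jacobian of $R$ is block triangular, so it is invertible too.

If $\beta^*$ is the degenerate point of the hyperplane, then $s_S$ is parallel to the fixed vector $D^{-1}f_S$. This happens only for a null set of $s$.

For fixed $B$, the function $V^*(s)=\max_\beta s\cdot R(\beta)$ is convex and Lipschitz on $\mathbb R^K$. By Alexandrov's theorem, for almost every $s$,
$$V^*(s+z)\le V^*(s)+z\cdot R(\beta^*)+C|z|^2\quad\text{for all }z.$$
The left side is at least $(s+z)\cdot R(\beta)$ for every feasible $\beta$. Optimizing over $z$ gives $V^*-V(\beta)\ge c|R(\beta)-R(\beta^*)|^2$. Invertibility of the Jacobian yields (6) near $\beta^*$. Concavity extends it to the compact feasible set, and uniqueness follows. ∎

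Call a split pair $(s,B)$ *regular* if it satisfies the conclusions of Lemma 9.

**Lemma 10.** Let $\mathcal N\subseteq\mathbb R^S$ be a Borel set with $\mu_F(\mathcal N)=0$. The regular pairs $(s,B)$ whose maximizer has support $S$ and lies in $\mathcal N$ form a Lebesgue-null set.

*Proof.* Consider the open set of nondegenerate $\beta\in(0,\infty)^S$ at which $D$ is invertible and $D^{-1}f_S>0$. On it define the continuous map
$$\Psi(\beta)=\Bigl(\frac{D(\beta)^{-1}f_S}{\|D(\beta)^{-1}f_S\|_1},\ f\cdot\beta\Bigr).$$
Its target, the product of an open simplex and a line, has dimension $m$. Let $\nu$ be the image of $\mu_F$ under $\Psi$. It is a finite measure.

For a regular pair whose maximizer has support $S$, put $x=(s_S/\|s_S\|_1,B)$. Then
$$\Psi^{-1}(x)=\{\beta^*\}.\tag{7}$$
Indeed, any preimage satisfies the first-order conditions for maximizing $V$ on $\{\beta\in\mathbb R_+^S:f\cdot\beta=B\}$. By concavity and uniqueness, it equals $\beta^*$.

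We claim that $\nu$ has positive lower density at $x$. Take $p\in\mathbb R^S$ with $p\perp f_S$ and $|p|\le\delta$, and take $|B'-B|\le\delta$. Minimize $J-p\cdot\beta$ over $\{\beta\in\mathbb R_+^S:f\cdot\beta=B'\}$. By uniqueness, all minimizers tend to $\beta^*$ as $\delta\to0$. For small $\delta$ they lie in the domain of $\Psi$ and satisfy
$$\nabla J(\beta)=-D(\beta)s_S=p-\lambda'f_S,$$
with $\lambda'$ close to $\lambda$. Hence $D^{-1}f_S=(s_S+D^{-1}p)/\lambda'$, and $|\Psi(\beta)-x|\le C\delta$.

For fixed $p$, the minimum value is a convex function of $B'$. It is differentiable because $J$ is, and its derivative is $-\lambda'$. So $-\lambda'$ is continuous and nondecreasing in $B'$. At the minimizer, the gradient of $\tilde F=J+\psi(f\cdot\beta)$ is
$$p+(\psi'(B')-\lambda')f_S.$$
As $B'$ varies, this sweeps a segment parallel to $f_S$ of length at least $c\delta$. As $p$ varies too, the segments fill volume at least $c\delta^m$. Since $CF-\tilde F$ is convex for large $C$, Fact 2 gives $\mu_{\tilde F}\le C^m\mu_F$. Thus the ball of radius $C\delta$ around $x$ has $\nu$-measure at least $c\delta^m$, as claimed.

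If the lemma failed, a compact set of exceptional pairs would give a compact set $X$ of such points $x$ with positive volume. By (7), $\nu(X)\le\mu_F(\mathcal N)=0$. Lebesgue differentiation then shows that $\nu$ has density zero almost everywhere on $X$, a contradiction. ∎

We may now assume that the split instance is regular, and that (5) and the conclusion of Lemma 8 hold at $\beta^*$. Let $T$ be the uniform set in (5), and write $\chi=\chi(\beta^*)$.

### A.5 The Upper Bound

Fix $0<d'<d$ and $k\in S$. Let $v$ be $2h$ times the $k$th unit vector. The function $Z_j-\beta_k$ decreases at rate at least one in $\beta_k$. So for each history,
$$\Delta_v(Z_j-\beta_k)^+\ge(2h-|Z_j-\beta_k|)^+.$$
Take expectations at $\beta^*$, and use (5) and Lemma 5. For $h\le1$,
$$h\Pr[|Z_j-\beta^*_k|\le h]\le\Delta_vy_{jk}\le C\Delta_vG\le Ch^{1+d'}.$$
Contexts outside $S$ have no near-ties. Hence $W_{\beta^*}(h)=O(h^{d'})$. By Theorem 1(b), the priority policy with budgets $\lfloor n\beta^*\rfloor$ earns at least $V^*-O(n^{-(1+d')/2})$. Since $d'<d$ is arbitrary, the upper bound follows.

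Now consider an instance that is not split. If $V^*<V_0$, the constraint binds and a maximizer spends the whole budget on one context. Theorem 1(c) applies to this maximizer for almost every $B$.

If $V^*=V_0$, then $B\ge B_0$, and we may discard $B=B_0$. Take a zero of $J$ with $f\cdot\beta=B_0$ and add $(B-B_0)\mathbf 1$. The resulting budget is optimal and has $W(h)=0$ for $h<B-B_0$. In both cases the loss is $O(1/n)$.

### A.6 The Lower Bound

Return to the split case. Let $n\beta'$ be optimal budgets for the finite system, and run an optimal stationary policy. By Theorem 1(a) and (6),
$$c|\beta'-\beta^*|^2\le V^*-V_n^*\to0.\tag{8}$$
Apply Lemma 1 at $\beta^*$. Since $J$ is differentiable there, $p=\nabla J(\beta^*)$. Optimality gives $p\cdot(\beta'-\beta^*)\ge0$, so
$$V^*-V_n^*\ge c\,\mathbb E|\kappa_0|.\tag{9}$$

**Lemma 11.** Fix $j,k$ and $a>0$. Let $\mathcal E$ be the set of histories satisfying one of the following:

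1. $Z_j(\beta^*,\omega)>\beta_k^*$ and $Z_j(\beta',\omega)\le\beta'_k+a\sigma$;
2. $Z_j(\beta^*,\omega)\le\beta_k^*$ and $Z_j(\beta',\omega)\ge\beta'_k-a\sigma$.

Then $V^*-V_n^*\ge c_a\,\sigma\Pr[\mathcal E]$ for all large $n$.

*Proof.* We have $0\le\hat Y_t-(\hat Z_t-\beta'_{k_t}\mathbf 1)^+\le\kappa_t$. So (1) and contraction give
$$|\hat Z_0-Z(\beta',\omega^0)-\zeta_{-1}|\le X_1+X_2,$$
where
$$X_1=\sum_{t\ge2}\rho^{t-1}|\zeta_{-t}|,\qquad X_2=\sum_{t\ge1}\rho^{t-1}|\kappa_{-t}|.$$
Suppose $k_0=k$ and $\omega^0\in\mathcal E$. The $j$th coordinate of $\kappa_0$ is at least $\beta'_k-\hat Z_{0,j}$ in case 1, and at least $\hat Z_{0,j}-\beta'_k$ in case 2. Therefore
$$|\kappa_0|+X_2\ge(\pm\zeta_{-1,j}-a\sigma-X_1)^+,$$
with a sign determined by the contexts.

Condition on the contexts. Markov's inequality gives $X_1\le C\sigma$ with probability at least $1/2$. Given also the past up to the last transition, the Berry–Esseen theorem gives $\pm\zeta_{-1,j}\ge(a+C+1)\sigma$ with probability at least $c_a>0$, for large $n$. So the right side has mean at least $\tfrac12c_a\sigma f_k\Pr[\mathcal E]$.

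By stationarity, the left side has mean at most $C\,\mathbb E|\kappa_0|$. Now use (9). ∎

We apply Lemma 11 twice.

**A lower bound of order $\sigma^2$.** If $|\beta'-\beta^*|\ge\sigma$, then (8) already gives this bound. Otherwise choose $v\in\mathbb R^S$ with $f\cdot v=0$ and $|v|=\sigma$. This is possible because $|S|\ge2$, and $\beta^*\pm v$ are feasible for large $n$. By (6) and (4),
$$c\sigma^2\le\Delta_vJ(\beta^*)\le C\sigma\,W_{\beta^*}(C\sigma).$$
So for some $j,k$, the event $|Z_j(\beta^*,\omega)-\beta_k^*|\le C\sigma$ has probability at least $c\sigma$. Since $Z$ is Lipschitz in $\beta$, this event lies in $\mathcal E$ for a suitable constant $a$. Lemma 11 gives
$$V^*-V_n^*\ge c\sigma^2.\tag{10}$$

**A lower bound of order $\sigma^{1+H/\chi+o(1)}$.** By (6), $\Delta_vG(\beta^*)>0$ for every small nonzero $v\in\mathbb R^S$ with $f\cdot v=0$. By (5), the compact sets $T\cap\mathcal B_{\beta^*}(h)$ are then nonempty for all $h>0$. Their intersection contains a normal history $\omega$, and for some $j,k$,
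$$Z_j(\beta^*,\omega)=\beta_k^*.$$

The function $Z_1(\beta^*,\cdot)$ is continuous and its law has no atoms. So there are three words $u^-,u^0,u^+$ such that its values on $[u^-]$, $[u^0]$ and $[u^+]$ are in increasing order, separated by fixed positive gaps.

Fix $\varepsilon\in(0,\chi)$ and put $\ell_*=\log(1/\sigma)/(\chi-\varepsilon)$. By normality, for large $n$ the history $\omega$ begins with $wu^0$ for some word $w$ with $\ell_*\le|w|\le(1+\varepsilon)\ell_*$. Normality also gives
$$\Pr[wu^\pm]\ge c\,e^{-|w|(H+\varepsilon)}.$$
Comparing with $\omega$ through Lemma 2 shows that $Z_j(\beta^*,\cdot)>\beta_k^*$ on $[wu^+]$ and $Z_j(\beta^*,\cdot)<\beta_k^*$ on $[wu^-]$.

By (8), $\beta'\to\beta^*$. Lemmas 2 and 4 then show that $Z_j(\beta',\cdot)$ varies by at most $Ce^{-|w|(\chi-\varepsilon)}\le C\sigma$ on $[w]$. So it is at most $\beta'_k+C\sigma$ throughout $[w]$, or at least $\beta'_k-C\sigma$ throughout $[w]$. With $a=C$, the set $\mathcal E$ therefore contains $[wu^+]$ or $[wu^-]$. Lemma 11 gives
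$$V^*-V_n^*\ge c\,\sigma^{1+(1+\varepsilon)(H+\varepsilon)/(\chi-\varepsilon)}.$$
Let $\varepsilon\to0$ and combine this with (10). We obtain $V^*-V_n^*\ge\sigma^{1+d+o(1)}$, which completes the proof of Theorem 2. ∎

## Appendix B. Proof of Theorem 3

Fix the dynamics and use the parameters $(s,B)$ of Section A.4. We may restrict attention to regular pairs that satisfy Theorem 2 and whose maximizer has a given support $S$, with $m=|S|\ge2$. By uniqueness, a rule avoids failure only if $\hat\beta=\beta^*$.

**(a)** By (7), the vector $\beta^*$ determines the direction of $s_S$. So for fixed $B$, each value of the rule is optimal only for a null set of $s$. A countable union of null sets is null.

**(b)** Suppose $\hat\beta=\beta^*$ on a positive-measure set of instances with $H<\chi(\beta^*)$. We may assume this set lies in the open set where $\hat\beta$ is analytic.

By Fubini's theorem, we can fix the base rewards, the coordinates of $s$ outside $S$, and $\|s_S\|_1$ so that the remaining set $X$ has positive measure in the $m$ variables $x=(s_S/\|s_S\|_1,B)$. The map $x\mapsto\hat\beta_S$ is analytic near $X$. By (7), it is injective on $X$.

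Restrict to a connected component of its domain that meets $X$ in positive measure. The derivative has constant, maximal rank on an open subset of full measure. If this rank were below $m$, the fibers would locally form a smooth foliation of positive dimension. The set $X$ meets each fiber at most once, so it would be null there by Fubini's theorem. Hence the rank is $m$.

The optimal budgets of the instances in $X$ therefore fill a set of positive Lebesgue measure in $(0,\infty)^S$. By Theorem 1(c), one of these instances has $V^*-V_n^*=O(1/n)$. But $d<1$ for that instance, which contradicts Theorem 2. ∎
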